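# The Sharp Double Descent Law for the Largest Prediction Errors on Arbitrary Full-Rank Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational replica calculation predicts that interpolating $n<d$ examples with $d$ parameters multiplies the residual error of a linear model by $1/(1-n/d)$, whatever generates the labels. We find the form of this law that holds for every distribution with finite second moments and an almost surely full-rank design. Let $\sigma^2$ be the best mean squared error of the model. Let $\epsilon^*_\gamma$ be the smallest mean squared error that an interpolating predictor can have on its worst fraction $\gamma$ of test points. For $n\le d$ we prove
$$\mathbb E[\sigma^2/\epsilon_\gamma^*]\le 1-(1-\gamma)\frac n{d+1},$$
and we bound all higher integer moments by those of an explicit mixture of Beta distributions. The resulting moment norms are optimal up to a universal constant for all $n\le d$, all $\gamma$ and all orders. No label noise is needed, and a version holds for random splits of a fixed dataset. As consequences, we obtain the exact worst-case exponent of the peak in $L^p$ for every $p\ge2$, and a peak in the tail error of vertex solutions of least absolute deviation regression for $n\ge d$. For the ordinary mean squared error we prove a weaker, square-root divergence relative to the best $L^1$ error.

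## I. Introduction

The peak of the prediction error at the point where the number of examples $n$ reaches the number of parameters $d$ was found early in the statistical mechanics of learning [1]. It is now known as double descent [2]. Its exact shape is known for idealized data, such as linear images of vectors with independent entries [3]. Recent asymptotic theories allow non-Gaussian features [4,5], but they still rely on particular high-dimensional structure.

Building on Malzahn and Opper [6], Takahashi [7] developed a variational Gaussian approximation (VGA) in which the data distribution is left unspecified. For ridgeless regression with $n<d$, it gives the generalization gap
$$
\bar{\delta\epsilon}=\frac{\overline{\rm RSS}}{1-n/d},\tag{1}
$$
with a similar pole for $n>d$. Here $\overline{\rm RSS}$ is the mean squared residual of the averaged predictor. The formula is evaluated for normalized inputs with i.i.d. components, but it involves no teacher and does not distinguish noise from approximation error. This suggests asking how much of (1) is true for every data distribution.

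The closest rigorous result is due to Holzmüller [8]. Suppose the design has full rank and $\operatorname{Var}(y\mid x)\ge\Delta$ almost surely. Then noise contributes at least $\Delta n/(d+1-n)$ to the expected error when $n\le d$. For $n\ge d$ it contributes at least $\Delta d/(n+1-d)$, a bound adapted from Mourtada [9]. Related bounds cover general interpolators, approximate interpolators and large deviations [10–12]. A spike of the leave-one-out error has been proved under an additional assumption [13], and noiseless polynomial interpolation is studied in [14].

However, the bounds in [8–12] come from averaging over label noise with the inputs held fixed. They vanish when the label is a function of the input. In that case the residuals are determined by the design, and they could conceivably avoid its unstable directions.

In this work we show that the factor in (1) always appears in the largest prediction errors. Consider i.i.d. data with finite second moments and a full-rank design, with $n\le d$. Every interpolating estimator $\hat w$ then satisfies
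$$
\mathbb E\big[\epsilon_\gamma(\hat w)\big]\ \ge\ \frac{\sigma^2}{1-(1-\gamma)\,n/(d+1)},\tag{2}
$$
where $\sigma^2$ is the best mean squared error and $\epsilon_\gamma$ is the mean squared error on the worst fraction $\gamma$ of test points. At $\gamma=0$ this is the factor in (1), with $d+1$ in place of $d$. On the worst fraction $1-n/(d+1)$ of test points, at least half of that factor remains.

Theorem 3 strengthens (2) to a comparison of all integer moments with Beta distributions, which gives exponentially small failure probabilities. Theorem 4 shows that the dependence on every parameter is optimal up to a universal constant. In particular, the restriction to the largest errors cannot be removed if $\sigma^2$ is the benchmark.

Section II describes the setup. Section III develops an adaptive cavity method for a fixed dataset. Section IV derives the general law and proves its optimality. Section V applies it to regression and adds bounds on the ordinary mean squared error. Section VI summarizes the results and states what remains open.

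## II. Setup

Let $D_n=\{z_i\}_{i=1}^n$, $n\ge1$, consist of i.i.d. samples $z=(x,y)\in\mathbb R^d\times\mathbb R$ from $p_{\rm data}$. The input $x$ may be the output of any fixed feature map. Write $r_w(z)=y-w^\top x$ and
$$
\epsilon_{\rm tr}(w)=\frac1n\sum_{i=1}^n r_w(z_i)^2,\qquad
\epsilon_{\rm pred}(w)=\mathbb E_z[r_w(z)^2],\qquad
\sigma^2=\min_w\epsilon_{\rm pred}(w).
$$
Throughout, second moments are finite, $\Sigma=\mathbb E[xx^\top]$ is invertible and $\sigma>0$. Our main assumption is the following.

**(R)** The $n\times d$ design matrix has rank $\min\{n,d\}$ almost surely.

This is the rank condition of [8], where it is verified for many polynomial and random neural feature maps. It places no bound on the condition number.

For $0<\gamma\le1$, the *tail error* is the conditional value at risk of the squared residual [15]:
$$
\epsilon_\gamma(w)=\sup_{0\le f\le1,\ \mathbb E f\le\gamma}\frac{\mathbb E_z[f\,r_w^2]}{\gamma}
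=\inf_{c\ge0}\Big\{c+\frac1\gamma\mathbb E_z(r_w^2-c)_+\Big\}.\tag{3}
$$
We set $\epsilon_0(w)=\operatorname{ess\,sup}r_w^2$. The tail error is nonincreasing in $\gamma$, and $\epsilon_1=\epsilon_{\rm pred}$.

For $n\le d$, define
$$
k=d+1-n,\qquad
R_\gamma=\sup_{w:\ \epsilon_{\rm tr}(w)=0}\frac{\sigma^2}{\epsilon_\gamma(w)}\in[0,1].
$$
An upper bound on $R_\gamma$ applies to all interpolating estimators at once, including those that know $p_{\rm data}$.

We write $(a)_t=a(a+1)\cdots(a+t-1)$ and $[a]_t=a(a-1)\cdots(a-t+1)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_t$ is the $L^t$ norm of a random variable.

## III. Adaptive Cavity Method

We first fix a table $z_1,\dots,z_N$ and choose the training set $S$ uniformly among its $n$-element subsets. The other rows form the test set. We reveal the status of the rows one at a time, in an order of our choosing, while maintaining a certificate that the hidden rows carry a large error.

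The rank-one updates below are familiar from greedy row removal and volume sampling [16,17]. Choosing a row by an averaging argument is in the spirit of [18]. In those works the algorithm chooses the sample. Here it chooses only the order in which a uniform sample is inspected.

### A. A bound for fixed datasets

Fix integers $t\ge1$ and $m_0\ge k+t-1$. From an urn with $s$ training balls and $m\ge m_0$ test balls, draw without replacement until $m_0$ test balls remain. Let $J_{s,m}$ be the number of training balls left, and put $G(s,m)=\mathbb E(k+J_{s,m})_t$.

Conditioning on the first draw gives, for $m>m_0$,
$$
G(s,m)=\frac{s}{s+m}G(s-1,m)+\frac{m}{s+m}G(s,m-1).\tag{4}
$$
Here and below, terms with first argument $s-1$ are omitted when $s=0$.

The draws can be realized by giving the balls independent uniform labels in $[0,1]$ and removing them in decreasing order. Let $U_m$ be the $(m_0+1)$-th smallest test label, with $U_{m_0}=1$. Given $U_m$, the law of $J_{s,m}$ is ${\rm Bin}(s,U_m)$. Since $U_m$ is stochastically decreasing in $m$,
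$$
G(s-1,m)\le G(s,m-1).\tag{5}
$$

**Proposition 1.** Let $n\le d$ and $k+t-1\le m_0\le N-n$. Suppose that every $n$ inputs in the table are linearly independent and that ${\rm RSS}=\min_w\sum_{i=1}^Nr_w(z_i)^2$ is positive. Let $T$ be the infimum, over all $w$ interpolating $S$, of the sum of the $m_0$ largest squared test residuals. Then
$$
\mathbb E_S\Big[\Big(\frac{\rm RSS}{T}\Big)^t\Big]\le
\frac{G(n,N-n)}{(d+1)_t}\,\frac{[N-d]_t}{[m_0-k+1]_t}.\tag{6}
$$

The rest of this section proves the proposition.

### B. Certificates

Let $A$ be the set of rows whose status is still hidden. Suppose it contains $s$ training rows and $m$ test rows, and put $a=s+m$. Given what has been revealed, the hidden training rows form a uniform $s$-element subset of $A$.

Let $W\subset\mathbb R^{d+1}$ be the orthogonal complement of the revealed training rows. These $n-s$ rows are linearly independent, so $\dim W=k+s$. Call $h\in\mathbb R^A$ a *certificate* if
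$$
v_{d+1}=\sum_{i\in A}h_i\,v^\top z_i\qquad\text{for all }v\in W.\tag{7}
$$

Initially, the least squares residual vector of the whole table, divided by ${\rm RSS}$, is a certificate. This follows from the normal equations, and its squared norm is $1/{\rm RSS}$.

If $w$ interpolates $S$, then $(-w,1)\in W$, so (7) gives $1=\sum_{i\in A\setminus S}h_ir_w(z_i)$. Hence a certificate is never zero. By Cauchy–Schwarz,
$$
1/T\le|h|^2\qquad\text{when }m=m_0.\tag{8}
$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^A$ onto $\{(v^\top z_i)_{i\in A}:v\in W\}$. Replacing $h$ by $\Pi h$ preserves (7) and does not increase the norm, so assume $h=\Pi h$. Define
$$
\ell_i=\Pi_{ii},\qquad \eta_i=h_i^2/|h|^2 .
$$
Then $\eta_i\le\ell_i$, $\sum_i\eta_i=1$ and $\sum_i\ell_i\le k+s$.

Now reveal row $i$, and let $\delta_i$ be the corresponding coordinate vector.

- **Training row.** Set $h'=h-(h_i/\ell_i)\Pi\delta_i$, or $h'=h$ if $\ell_i=0$. The correction changes the right side of (7) by a multiple of $v^\top z_i$, which vanishes on the new space $W$.
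- **Test row with $\ell_i<1$.** Set $h'=h-\frac{h_i}{1-\ell_i}(I-\Pi)\delta_i$. The correction is orthogonal to the range of $\Pi$, so (7) is unchanged.

In both cases $h'_i=0$, so $h'$ is a certificate on $A\setminus\{i\}$. The ratio $|h'|^2/|h|^2$ equals $1-\eta_i/\ell_i$ in the first case and $1+\eta_i/(1-\ell_i)$ in the second. We use the convention $0/0=0$.

To treat the $t$-th moment, put
$$
u_i=\ell_i+(t-1)\eta_i,\qquad\text{so that}\qquad \sum_iu_i\le k+s+t-1.
$$
For $b\ge-1$ with $(t-1)b<1$, we have $(1+b)^{t-1}\le e^{(t-1)b}\le(1-(t-1)b)^{-1}$. Apply this with $b=-\eta_i/\ell_i$ and with $b=\eta_i/(1-\ell_i)$. Whenever $u_i<1$, it gives
$$
\frac{|h'|^{2t}}{|h|^{2t}}\le
\begin{cases}
1-t\eta_i/u_i,& i\text{ is a training row},\\
1+t\eta_i/(1-u_i),& i\text{ is a test row}.
\end{cases}\tag{9}
$$

### C. Choice of the next row

**Lemma 2.** Let $P\ge0$, $Q>0$ and
$$\varphi(u)=\frac Q{1-u}-\frac Pu.$$
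Let $\eta_i,u_i\ge0$, for $i=1,\dots,a$, satisfy $\sum_i\eta_i=1$ and $\sum_iu_i\le a\bar u$, where $0<\bar u<1$ and $\varphi(\bar u)\ge0$. Suppose $\eta_i=0$ whenever $u_i=0$. Then some index $i$ satisfies $u_i<1$ and
$$
\eta_i\varphi(u_i)\le\varphi(\bar u)/a,\tag{10}
$$
where the left side is read as zero if $u_i=0$.

*Proof.* Put $u_0=P/(P+Q)<1$. If some $u_i\le u_0$, then $\eta_i\varphi(u_i)\le0$ and we are done.

Otherwise all $u_i$, and hence $\bar u$, exceed $u_0$. On $(u_0,\infty)$ consider
$$
\psi(u)=\frac{u(1-u)}{(P+Q)(u-u_0)}
=\frac1{P+Q}\Big(1-u_0-u+\frac{u_0(1-u_0)}{u-u_0}\Big).
$$
This function is convex and decreasing. It equals $1/\varphi$ on $(u_0,1)$ and is nonpositive on $[1,\infty)$. Jensen's inequality gives
$$
\sum_{i:\,u_i<1}\frac1{\varphi(u_i)}\ge\sum_i\psi(u_i)\ge\frac a{\varphi(\bar u)}>0 .
$$
If (10) failed for every $i$ with $u_i<1$, dividing by $\varphi(u_i)$ and summing would give $\sum_i\eta_i>1$. ∎

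### D. Proof of Proposition 1

Define
$$
F(s,m)=\frac{G(s,m)}{(k+s)_t}\,\frac{[m-k+1]_t}{[m_0-k+1]_t}.
$$
We claim that, from any state $(s,m)$ with certificate $h$, rows can be revealed until $m=m_0$ so that the final certificate $h_*$ satisfies
$$
\mathbb E|h_*|^{2t}\le F(s,m)\,|h|^{2t}.\tag{11}
$$
We argue by induction on $a=s+m$. If $m=m_0$, then $F=1$ and we stop.

For $m>m_0$, set
$$
P=\frac saF(s-1,m),\qquad Q=\frac maF(s,m-1),\qquad \bar u=\frac{k+s+t-1}{a}.
$$
Note that $a(1-\bar u)=m-k-t+1\ge1$. With $c=F(s,m)/G(s,m)$, the definition of $F$ gives
$$
P\,\frac{k+s-1}{k+s+t-1}=c\,\frac sa\,G(s-1,m),\qquad
Q\,\frac{m-k+1}{m-k-t+1}=c\,\frac ma\,G(s,m-1).\tag{12}
$$
Therefore
$$
\varphi(\bar u)=c\Big[\frac m{m-k+1}G(s,m-1)-\frac s{k+s-1}G(s-1,m)\Big].
$$
This is nonnegative by (5) and $k\ge1$, so Lemma 2 applies.

Reveal the row $i$ given by the lemma. It is a training row with probability $s/a$. The induction hypothesis, (9) and (10) yield
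$$
\begin{aligned}
\frac{\mathbb E|h_*|^{2t}}{|h|^{2t}}
&\le P+Q+t\eta_i\varphi(u_i)
\le P+Q+\frac{t\varphi(\bar u)}a\\
&=P\,\frac{k+s-1}{k+s+t-1}+Q\,\frac{m-k+1}{m-k-t+1}.
\end{aligned}
$$
By (12) and (4), the last expression equals $F(s,m)$. This proves (11).

Start from $(s,m)=(n,N-n)$ with $|h|^2=1/{\rm RSS}$. Since $k+n=d+1$ and $N-n-k+1=N-d$, inequalities (8) and (11) give (6). ∎

#### Remark (link to the VGA)

Formula (1) is obtained in [7] from an ansatz in which the susceptibility does not depend on the input. The counterpart here is the state in which all $\ell_i$ are equal and all $\eta_i$ are equal. Lemma 2 shows that this homogeneous state is the least favorable one, because any other state contains a row that is at least as good to reveal. This is why the constant in (1) reappears in a bound for arbitrary data.

## IV. General Results

### A. The Beta comparison

**Theorem 3.** Assume (R) and $n\le d$. For every $\gamma\in[0,1]$ and every integer $t\ge1$,
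$$
\mathbb E[R_\gamma^t]\le\frac{\mathbb E(k+J)_t}{(d+1)_t},\qquad J\sim{\rm Bin}(n,\gamma).\tag{13}
$$
In particular,
$$
\mathbb E[R_\gamma]\le1-(1-\gamma)\frac n{d+1},\qquad
\|R_\gamma\|_t\le\frac{k+\gamma n+2(t-1)}{d+1}.\tag{14}
$$

*Proof.* Let $0<\gamma<1$. Extend $D_n$ to an infinite i.i.d. sequence, and apply Proposition 1 to its first $N$ rows with $m_0=\lfloor\gamma N\rfloor$ and $N$ large. By (R), every $n$ of these inputs are almost surely linearly independent. If ${\rm RSS}=0$, we read the ratio in (6) as zero. After averaging over the table, exchangeability lets us take $S=\{1,\dots,n\}$.

Given $D_n$, every interpolating $w$ and every $c\ge0$ satisfy
$$
T\le m_0c+\sum_{i=n+1}^N\big(r_w(z_i)^2-c\big)_+ .
$$
Apply the law of large numbers along a countable minimizing sequence of pairs $(w,c)$. By (3), almost surely,
$$
\limsup_{N\to\infty}\frac TN\le\gamma\inf_{w:\ \epsilon_{\rm tr}(w)=0}\epsilon_\gamma(w).
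$$
Also ${\rm RSS}/N\to\sigma^2$, so $\liminf{\rm RSS}/T\ge R_\gamma/\gamma$.

On the right side of (6), $U_{N-n}\to\gamma$, so $G(n,N-n)\to\mathbb E(k+J)_t$. The second factor tends to $\gamma^{-t}$. Fatou's lemma proves (13). The case $\gamma=1$ is trivial, and the case $\gamma=0$ follows from $R_0\le R_\gamma$ by letting $\gamma\downarrow0$.

Taking $t=1$ gives the first bound in (14). For the second, write $J$ as a sum of indicators and expand $J^t$. Each successive index either repeats an earlier one or contributes a new factor $\gamma$. Hence $\mathbb EJ^t\le\prod_{j=0}^{t-1}(\gamma n+j)$, and so $\|J\|_t\le\gamma n+t-1$. Finally, use $(k+J)_t\le(k+J+t-1)^t$ and $(d+1)_t\ge(d+1)^t$. ∎

Jensen's inequality now gives (2). Markov's inequality shows that, with probability at least $1-e^{-t}$, every interpolating $w$ satisfies
$$
\epsilon_\gamma(w)\ge\frac{\sigma^2}{e}\,\frac{d+1}{k+\gamma n+2(t-1)}.
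$$

The right side of (13) is the $t$-th moment of a mixture of the laws ${\rm Beta}(k+J,n-J)$, where $J=n$ gives a point mass at one. At $\gamma=0$ the law is ${\rm Beta}(k,n)$.

This law has a concrete meaning. After whitening $z$, the quantity $R_1$ is the squared length of the projection of a fixed unit vector onto the orthogonal complement of the training rows. For centered Gaussian data that complement is a uniformly random $k$-dimensional subspace. Thus $R_1\sim{\rm Beta}(k,n)$ for circular complex Gaussian data, and $R_1\sim{\rm Beta}(k/2,n/2)$, which has the same mean, for real Gaussian data. Theorem 3 therefore compares the largest errors on arbitrary data with the mean error on Gaussian data, with no loss in the constant.

### B. Optimality

**Theorem 4.** Let $1\le n\le d$ and $\gamma\in[0,1]$, and let $t\ge1$ be an integer. Put
$$
\Lambda=\min\Big\{1,\ \frac{d-n+\gamma n+t}{d+1}\Big\}.
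$$
Then
$$
\frac\Lambda{16}\le\sup_{p_{\rm data}}\|R_\gamma\|_t\le2\Lambda,
$$
where the supremum is over distributions satisfying (R). The lower bound holds already among distributions in which $y$ is a function of $x$.

*Proof.* The upper bound follows from (14) and $R_\gamma\le1$.

For the lower bound, let $\zeta\sim\mathcal N(0,I_n)$ and fix $\beta\in(0,1)$. Choose $k$ disjoint spherical shells centered at the origin, each of probability $\beta/k$. Denote their indicators by $b_1(\zeta),\dots,b_k(\zeta)$, and set
$$
x=(\zeta,\ b_1-b_2,\ \dots,\ b_{k-1}-b_k)\in\mathbb R^d,\qquad y=b_1+\dots+b_k.\tag{15}
$$
The Gaussian coordinates ensure (R). Symmetry and the equal masses give $\mathbb E[xy]=0$, so $\sigma^2=\beta$.

Let $K$ be the number of shells containing no training point. Every function $\sum_jc_jb_j$ with $\sum_jc_j=k$ is a residual $r_w$. If $K\ge1$, take $c_j=k/K$ on the empty shells and $c_j=0$ on the others. This $w$ interpolates, and it has $\epsilon_0(w)=k^2/K^2$ and $\epsilon_1(w)=\beta k/K$. Since $\epsilon_\gamma\le\epsilon_0$ and $\gamma\epsilon_\gamma\le\epsilon_1$,
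$$
R_\gamma\ge\max\{\beta(K/k)^2,\ \gamma K/k\}.\tag{16}
$$
This is also trivially true when $K=0$.

First take $\beta=k/(d+1)$. Then $\mathbb E[K/k]=(1-\frac1{d+1})^n\ge e^{-1}$, so
$$
\|R_\gamma\|_t\ge\mathbb E[R_\gamma]\ge\max\Big\{\frac{k}{e^2(d+1)},\ \frac\gamma e\Big\}.\tag{17}
$$
Next take $\beta=t/(n+t)$. Then $K=k$ with probability $(1+t/n)^{-n}\ge e^{-t}$, so
$$
\|R_\gamma\|_t\ge\frac\beta e\ge\frac1{2e}\min\Big\{1,\frac t{d+1}\Big\}.
$$
The result follows because $\Lambda\le\frac k{d+1}+\gamma+\min\{1,\frac t{d+1}\}$ and $e^2+3e<16$. ∎

#### Remark on the rank condition

Condition (R) cannot be dropped. In (15), omit the Gaussian coordinates and use $d+1$ shells that fill the space. At $n=d$, the same calculation gives $\mathbb E[R_0]\ge e^{-2}$, whereas (14) would give $\mathbb E[R_0]\le1/(d+1)$.

## V. Application to Linear Regression

### A. The exponent of the peak in $L^p$

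**Corollary 5.** Assume (R) and $n\le d$, and put $\kappa=1-n/(d+1)$. For $2\le p\le\infty$,
$$
\mathbb E\Big[\sup_{w:\ \epsilon_{\rm tr}(w)=0}\frac{\sigma^2}{\|r_w\|_p^2}\Big]\le2\kappa^{1-2/p}.\tag{18}
$$
For the distribution (15) with $\beta=\kappa$, the left side is at least $e^{-2}\kappa^{1-2/p}$.

*Proof.* Hölder's inequality gives $\epsilon_\gamma(w)\le\gamma^{-2/p}\|r_w\|_p^2$. Apply (14) with $\gamma=\kappa$.

For the interpolator constructed in Theorem 4, the ratio in (18) equals $\kappa^{1-2/p}(K/k)^{2-2/p}$. Its mean is at least $e^{-2}\kappa^{1-2/p}$ by Jensen's inequality. ∎

This also controls the mean squared error when the residuals have light tails. Suppose that $\|r_w\|_p\le Bp^{b}\|r_w\|_2$ for all $w$ and all $p\ge2$. Choosing $p=2\log(e/\kappa)$ gives
$$
\mathbb E[R_1]\le2eB^2\,\kappa\,\big(2\log(e/\kappa)\big)^{2b}.
$$
Thus the factor in (1) is a lower bound for the mean squared error up to logarithms, including at $n=d$. By Gaussian hypercontractivity, the moment hypothesis holds with $B=1$ and $b=q/2$ when the features and the target are polynomials of degree at most $q$ in a Gaussian vector.

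### B. More examples than parameters

The high moments in Theorem 3 allow the learner to choose, after seeing the data, which examples to interpolate. This covers vertex solutions of least absolute deviation and quantile regression, which fit $d$ examples exactly [19]. Such a solution always exists under (R).

**Corollary 6.** Assume (R) and $n\ge d$. If $\hat w$ fits at least $d$ training examples exactly, then for every $\gamma\in[0,1]$,
$$
\mathbb E\Big[\frac{\sigma^2}{\epsilon_\gamma(\hat w)}\Big]\le
e\Big(\gamma+\frac{1+2\log\binom nd}{d+1}\Big).
$$

*Proof.* Condition (R) implies that every hyperplane through the origin has probability zero. Hence any $d$ inputs are almost surely linearly independent.

For each $d$-element subset $I$ of the examples, let $R_{\gamma,I}$ be the corresponding ratio. Theorem 3 applies to it with $k=1$, and therefore
$$
\mathbb E\max_IR_{\gamma,I}\le\Big(\sum_I\mathbb ER_{\gamma,I}^t\Big)^{1/t}
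\le\binom nd^{1/t}\frac{1+\gamma d+2(t-1)}{d+1}.
$$
Choose $t=1+\lfloor\log\binom nd\rfloor$. ∎

For $n=(1+\kappa)d$ with $0<\kappa\le1/2$, the expected tail error at $\gamma=\kappa$ is therefore at least a universal constant times $\sigma^2/(\kappa\log(1/\kappa))$. These estimators have a peak on both sides of the threshold under (R) alone.

### C. The mean squared error

By (17), for every $n\le d$ there is a full-rank distribution with $\mathbb E[R_1]\ge1/e$. So the mean squared error of the best interpolator has no distribution-free peak relative to $\sigma^2$.

In that example, the optimal residual is supported on a fraction $1-n/(d+1)$ of the population. A benchmark that discounts such rare residuals is
$$
\sigma_1=\min_w\mathbb E_z|r_w(z)|.
$$
Let $\hat\Sigma=\frac1n\sum_i\Sigma^{-1/2}x_ix_i^\top\Sigma^{-1/2}$, and put
$$
\nu(\tau)=\mathbb E\operatorname{Tr}\big[\tau(\tau I+\hat\Sigma)^{-1}\big].
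$$
This is a smoothed count of the eigenvalues of $\hat\Sigma$ below $\tau$.

**Theorem 7.** For all $n$, $d$ and $\tau>0$, without any rank assumption,
$$
\mathbb E\Big[\sup_w\frac{\sigma_1^2}{\epsilon_{\rm pred}(w)+\epsilon_{\rm tr}(w)/\tau}\Big]
\le2\sqrt{\frac{1+n\tau+\nu(\tau)}{n+1}}.\tag{19}
$$
In particular, under (R) and $n\le d$,
$$
\mathbb E\Big[\sup_{w:\ \epsilon_{\rm tr}(w)=0}\frac{\sigma_1^2}{\epsilon_{\rm pred}(w)}\Big]
\le2\sqrt{\frac{d+1-n}{n+1}}.\tag{20}
$$

The proof, in Appendix A, uses a different argument with two cavity points. For least squares with $n\ge d$, we need a quantitative form of (R) and a bounded optimal residual.

**Corollary 8.** Let $n\ge d$, and let $w_*$ minimize $\epsilon_{\rm pred}$. Suppose that $|r_{w_*}|\le B\sigma_1$ almost surely and that
$$
\mathbb P\big(|u^\top x|\le s\|u^\top x\|_2\big)\le Ls\qquad\text{for all }u\ne0,\ s>0.
$$
Then the least squares estimator satisfies
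$$
\mathbb E[\epsilon_{\rm tr}(\hat w)]\le B^2\sigma_1^2\Big(1-\frac dn\Big),\qquad
\mathbb E[\epsilon_{\rm pred}(\hat w)]\ge c\,\sigma_1^2\Big(1-\frac d{n+1}\Big)^{-1/5},
$$
where $c>0$ depends only on $B$ and $L$.

The proof is in Appendix B.

## VI. Summary and Conclusion

We have identified the distribution-free form of the double descent law predicted by the VGA. Under the rank condition and for $n\le d$, the factor $1/(1-n/(d+1))$ is forced on the largest errors of every interpolator, whatever the labels are. Theorems 3 and 4 determine, up to a universal constant, how this depends on the fraction of test points and on the moment order. Proposition 1 gives the corresponding bound for a fixed dataset, where the split is the only source of randomness.

Two questions remain open. First, we do not know whether the exponent $1/2$ in (20) is optimal; Gaussian data give exponent $1$. Second, our result for least squares with $n>d$ needs more than full rank, and its exponent falls short of the VGA prediction. Extending the adaptive cavity method from exact constraints to quadratic losses would be a natural way to approach that case.

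## Appendix A: Proof of Theorem 7

Let $w_*$ minimize $\epsilon_{\rm pred}$, and put $\xi=(\Sigma^{-1/2}x,\ r_{w_*}(z)/\sigma)$. Then $\mathbb E[\xi\xi^\top]=I_{d+1}$. Each residual has the form $r_w=v^\top\xi$, with $|v|^2=\epsilon_{\rm pred}(w)$.

By $L^1$–$L^\infty$ duality, there is a function $g(z)$ with $|g|\le1$, $\mathbb E[gx]=0$ and $\mathbb E[gy]=\sigma_1$. Thus $\mathbb E_z[g\,r_w]=\sigma_1$ for every $w$.

Set
$$
\lambda=n\tau,\qquad C=\Big(I+\frac1\lambda\sum_{i=1}^n\xi_i\xi_i^\top\Big)^{-1},\qquad V(z)=\lambda+\xi^\top C\xi .
$$
Then $|C^{-1/2}v|^2=\epsilon_{\rm pred}(w)+\epsilon_{\rm tr}(w)/\tau$. For a fresh sample $z$, eigenvalue interlacing gives
$$
\mathbb E[V]=\lambda+\mathbb E\operatorname{Tr}C\le n\tau+1+\nu(\tau).\tag{A1}
$$

**Two cavity points.** For real $\omega$, define $\mu_\omega=\mathbb E_z[g\,V^{-1/2+\mathrm i\omega}C^{1/2}\xi]$. We claim that
$$
\mathbb E|\mu_\omega|^2\le\frac1{n+1}.\tag{A2}
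$$
This is related to the classical count of signs in a linear dependence, which describes how evenly a hyperplane through random points divides a distribution. See [20] for stronger results of that kind about signs.

Take $n+2$ samples, and let $H$ be the inverse of the matrix $(\lambda\delta_{ij}+\xi_i^\top\xi_j)_{i,j}$. For $i\ne j$, form $C$ and $V$ from the other $n$ samples. Put $V_i=V(z_i)$, $V_j=V(z_j)$ and $c_{ij}=\xi_i^\top C\xi_j$. The Schur complement formula gives
$$
\begin{pmatrix}H_{ii}&H_{ij}\\H_{ij}&H_{jj}\end{pmatrix}
=\begin{pmatrix}V_i&c_{ij}\\c_{ij}&V_j\end{pmatrix}^{-1}.\tag{A3}
$$
With $a_i=g(z_i)H_{ii}^{-1/2-\mathrm i\omega}$, it follows that
$$
a_i\bar a_jH_{ij}=-g(z_i)g(z_j)\,V_i^{-1/2+\mathrm i\omega}V_j^{-1/2-\mathrm i\omega}c_{ij}.
$$
Given the other samples, $z_i$ and $z_j$ are independent, so this term has expectation $-\mathbb E|\mu_\omega|^2$. Each diagonal term $|a_i|^2H_{ii}$ is at most one. Positivity of $H$ now gives
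$$
0\le\mathbb E\sum_{i,j}a_i\bar a_jH_{ij}\le(n+2)-(n+2)(n+1)\,\mathbb E|\mu_\omega|^2,
$$
which is (A2).

**Truncation.** For a constant $M>0$,
$$
\min\{1,M^2/V\}=MV^{-1/2}e^{-|\log(V/M^2)|/2}.
$$
The function $e^{-|s|/2}$ is the average of $e^{\mathrm i\omega s}$ over a Cauchy variable $\omega$. Hence (A2) and Jensen's inequality show that
$$
\mu=\mathbb E_z\big[g\min\{1,M^2/V\}\,C^{1/2}\xi\big]
$$
satisfies $\mathbb E|\mu|^2\le M^2/(n+1)$.

We also have $(1-M^2/V)_+\le\sqrt V/(2M)$ and $|v|\le|C^{-1/2}v|$. For every $w$, Cauchy–Schwarz therefore gives
$$
\sigma_1=(C^{-1/2}v)^\top\mu+\mathbb E_z\big[g\,r_w(1-M^2/V)_+\big]
\le|C^{-1/2}v|\Big(|\mu|+\frac{\sqrt{\mathbb E_zV}}{2M}\Big).
$$
By Minkowski's inequality, the left side of (19) is at most
$$
\Big(\frac M{\sqrt{n+1}}+\frac{\sqrt{\mathbb EV}}{2M}\Big)^2.
$$
Optimizing over $M$ and using (A1) proves (19). Under (R) and $n\le d$, we have $\nu(\tau)\to d-n$ as $\tau\downarrow0$, which gives (20). ∎

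## Appendix B: Proof of Corollary 8

Whiten the inputs so that $\Sigma=I$. The small-ball hypothesis implies (R). Let $X$ be the design matrix, and now put $H=(\lambda I+XX^\top)^{-1}$.

**Training error.** Formula (A3), with $x$ in place of $\xi$, gives for $i\ne j$
$$
H_{ij}=-\sum_{q\ge0}\frac{c_{ij}^{2q+1}}{(V_iV_j)^{q+1}}.
$$
Given the other samples, each summand is a positive semidefinite kernel in $(x_i,x_j)$. The summands all have the same sign, so their partial sums are bounded in absolute value by $|H_{ij}|\le1/\lambda$. Therefore
$$
\mathbb E[r_{w_*}(z_i)\,r_{w_*}(z_j)\,H_{ij}]\le0.
$$
As $\lambda\downarrow0$, the matrix $\lambda H$ tends to the projection onto $\ker X^\top$, which has trace $n-d$. The quadratic form of this projection at $(r_{w_*}(z_i))_i$ equals $n\epsilon_{\rm tr}(\hat w)$. Dropping the off-diagonal expectations proves the training bound.

**Small eigenvalues.** Set $\lambda=n\tau$ and $Y=\operatorname{Tr}[\lambda(\lambda I+X^\top X)^{-1}]$. Let $C_i$ be the matrix inside this trace with sample $i$ omitted, and put $Y_i=\operatorname{Tr}C_i\ge Y$. Then
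$$
Y\le Y+n-d=\lambda\operatorname{Tr}H=\sum_i\frac\lambda{\lambda+x_i^\top C_ix_i}.
$$
Diagonalizing $C_i$, and then using convexity and the small-ball hypothesis, we obtain
$$
\mathbb E_{x_i}\frac\lambda{\lambda+x_i^\top C_ix_i}
\le\sup_{|u|=1}\mathbb E_x\frac\lambda{\lambda+Y_i(u^\top x)^2}
\le L\sqrt{\frac\lambda{Y_i}}\int_0^1\sqrt{\frac{1-s}s}\,ds .
$$
The integral equals $\pi/2$. Since $\sqrt Y\le\sqrt{Y_i}$, it follows that $\mathbb EY^{3/2}\le\frac\pi2Ln\sqrt\lambda$. Hence
$$
\nu(\tau)\le L'n\tau^{1/3},\qquad L'=(\pi L/2)^{2/3}.
$$

**Prediction error.** Put $\kappa=1-d/(n+1)$. It is at least $1/(n+1)$ and at least $1-d/n$. Take $\tau=b\kappa^{6/5}$ in (19). Jensen's inequality and the two bounds above give
$$
\mathbb E[\epsilon_{\rm pred}(\hat w)]\ge\sigma_1^2\kappa^{-1/5}
\Big(\frac1{2\sqrt{1+b+L'b^{1/3}}}-\frac{B^2}b\Big).
$$
The bracket is positive for a sufficiently large $b$ depending only on $B$ and $L$. ∎

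## References

1. A. Krogh and J. A. Hertz, Generalization in a linear perceptron in the presence of noise, *J. Phys. A* **25** (1992).
2. M. Belkin, D. Hsu, S. Ma and S. Mandal, Reconciling modern machine-learning practice and the classical bias–variance trade-off, *PNAS* **116** (2019).
3. T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani, Surprises in high-dimensional ridgeless least squares interpolation, *Ann. Statist.* **50** (2022).
4. G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz, When does Gaussian equivalence fail and how to fix it, arXiv:2512.03325.
5. C. Yaakoubi, C. Louart, M. Tiomoko and Z. Liao, Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization, arXiv:2604.03146.
6. D. Malzahn and M. Opper, Statistical mechanics of learning: a variational approach for real data, *Phys. Rev. Lett.* **89** (2002).
7. T. Takahashi, Variational Gaussian approximation in replica analysis of parametric models, arXiv:2509.11780.
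8. D. Holzmüller, On the universality of the double descent peak in ridgeless regression, *ICLR* (2021), arXiv:2010.01851.
9. J. Mourtada, Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices, *Ann. Statist.* **50** (2022).
10. V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai, Harmless interpolation of noisy data in regression, arXiv:1903.09139.
11. N. Ghosh and M. Belkin, A universal trade-off between the model size, test loss, and training loss of linear predictors, arXiv:2207.11621.
12. Y. Zhu and Y. Lu, High-dimensional interpolators can be fragile, arXiv:2607.09547.
13. G. Bachmann, T. Hofmann and A. Lucchi, Generalization through the lens of leave-one-out error, arXiv:2203.03443.
14. J. Wein and S. Wojtowytsch, The double descent and Runge phenomena in overparametrized polynomial interpolation, arXiv:2609.37657.
15. R. T. Rockafellar and S. Uryasev, Conditional value-at-risk for general loss distributions, *J. Banking Finance* **26** (2002).
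16. H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, *SIAM J. Matrix Anal. Appl.* **34** (2013).
17. M. Dereziński and M. K. Warmuth, Reverse iterative volume sampling for linear regression, *J. Mach. Learn. Res.* **19** (2018).
18. J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.* **41** (2012).
19. R. Koenker and G. Bassett, Regression quantiles, *Econometrica* **46** (1978).
20. U. Wagner and E. Welzl, A continuous analogue of the upper bound theorem, *Discrete Comput. Geom.* **26** (2001).
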